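# Task-Agnostic Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is approximately value equivalent (AVE) to an environment when their Bellman operators nearly agree on a chosen set of functions. The existing planning bound for AVE models requires this set to nearly span the value functions, which are unknown until the task is solved. We determine what can be guaranteed when the functions are chosen before the reward is known. We consider MDPs with $S$ states and discount at least $1/2$, order-one equivalence with respect to all policies, and optimal values of span at most one.

For every transition kernel, tolerance and number of bounded functions, we give an explicit lower bound on the worst-case planning loss. It applies to every choice of functions, including choices tailored to the kernel. Whenever this bound is below a universal constant, random sign functions attain it up to a constant factor, using $O(\log^2 S)$ times as many functions. The bound is governed by the number $b$ of successors that carry the probability of a transition. Planning directly in the model needs about $b$ functions, however accurately they are matched.

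We then let the agent post-process its model, and ask for success with high probability in each fixed environment. At relative tolerance $\tau$ sufficiently below $b^{-1/2}$, the number of functions needed drops to $1+(\tau b)^2$, up to factors polynomial in the horizon and in logarithms. In particular, polylogarithmically many exactly matched functions suffice in every environment, whereas independent sign functions need about $\sqrt S$.

## 1 Introduction

A model-based reinforcement learning agent learns a simulator of its environment and plans in it. Since an accurate simulator is often out of reach, the agent must decide what the model should get right. The value equivalence (VE) principle [Grimm et al., 2020, 2021], which formalizes an idea behind agents such as MuZero [Schrittwieser et al., 2020], asks only that the model reproduce the environment's Bellman operators on a set of functions $\mathcal V$.

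Grimm et al. [2022] allowed these constraints to hold up to a tolerance. They bounded the planning loss of the resulting models by the distance from the value functions to the span of $\mathcal V$. This leaves the choice of $\mathcal V$ unresolved, because an agent that knew the value functions would have little need for a model. Their own experiment uses functions drawn at random, about which the bound says nothing. That experiment suggests that a few accurately matched functions can be better than many poorly matched ones.

In this work we characterize the trade-off between the number of functions and their tolerance, for finite MDPs, order-one constraints and functions chosen without knowledge of the reward.

Our main result (Theorem 1) is a two-sided bound that holds for each environment separately. It assigns to each transition distribution a *branching error*. The discounted sum of these errors along the worst policy, together with the accumulated reward tolerance, bounds the worst-case loss from below for every function set. When this quantity is small relative to the span of the optimal values, random sign functions attain it, at the price of a factor $O(\log^2S)$ in their number. The constants do not depend on the horizon. For example, $O(b\log^2S)$ random functions suffice when each transition has at most $b$ successors, while the span-based bound remains vacuous until $S$ functions are used.

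We next show that an AVE model can contain far more information than planning in it extracts. A suitable reweighting of its transition probabilities lets the agent exchange functions for accuracy at a quadratic rate (Theorem 2). Up to logarithmic and horizon factors, no procedure does better (Theorem 3). The functions must be designed for this purpose: exactly matched independent signs have a threshold near $\sqrt S$ (Theorem 4).

## 2 Background

An environment is an MDP $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ with $S\ge2$ states, $A\ge2$ actions and $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$, $p_{sa}$ for the distribution of the next state, and $P_\pi$ for the transition matrix of a policy $\pi$. The Bellman operator, the value function of $\pi$ and the optimal value function are $\mathcal T_\pi$, $v_\pi$ and $v_*$. For every function $v$,

$$v_\pi-v=(I-\gamma P_\pi)^{-1}(\mathcal T_\pi v-v).\tag{1}$$

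We use $\|\cdot\|$ for the maximum norm and $\mathrm{sp}(v)=\max v-\min v$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

A model $\tilde m=(\tilde r,\tilde p)$ has the same states, actions and discount as the environment, and its quantities carry a tilde. The order-one AVE class with respect to all policies is

$$\mathcal M(\mathcal V;\epsilon)=\Big\{\tilde m:\ \big|\tilde r(s,a)-r(s,a)+\gamma(\tilde p_{sa}-p_{sa})\cdot v\big|\le\epsilon\quad\forall s,a,\ \forall v\in\mathcal V\Big\}.\tag{2}$$

Functions in $\mathcal V$ take values in $[-M,M]$ for some $M\ge1$. We call $\tau=\epsilon/M$ the *relative tolerance*. When $0\in\mathcal V$, Eq. 2 implies

$$|\tilde r(s,a)-r(s,a)|\le\epsilon,\qquad |(\tilde p_{sa}-p_{sa})\cdot v/M|\le4\tau\quad\forall v\in\mathcal V.\tag{3}$$

At order one, Theorem 2 of Grimm et al. [2022] bounds the loss of a model's optimal policy by $2H\min_{u\ge1}(u\epsilon+2\gamma\beta_u)$. Here $\beta_u$ is the largest distance from a value function to the affine combinations of $\mathcal V$ whose coefficients have $\ell_1$-norm at most $u$.

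## 3 Task-agnostic value equivalence

We judge a function set by the guarantee it provides for all tasks in a given environment.

**Definition 1. (Worst-Case Planning Loss)** *For a kernel $p$, let*

$$\mathcal L(p,\mathcal V,\epsilon)=\sup\|v_*-v_{\tilde\pi_*}\|.$$

*The supremum is over all rewards with $\mathrm{sp}(v_*)\le1$, all $\tilde m\in\mathcal M(\mathcal V;\epsilon)$ and all optimal policies $\tilde\pi_*$ of $\tilde m$.*

**Remark 1.** The span-based bound cannot control $\mathcal L$ when $|\mathcal V|<S$. Take a nonzero $w$ orthogonal to $\mathcal V$ and let $v=\mathrm{sign}(w)/2$. This function is at distance at least $1/2$ from the span of $\mathcal V$, and it is the optimal value function for the reward $v(s)-\gamma p_{sa}\cdot v$. The bound is therefore at least $2\gamma H$, whatever the kernel.

The quantity that does control $\mathcal L$ depends only on how concentrated the transitions are. For a nonnegative vector $y$, let $\mathrm{tail}_k(y)$ be the sum of all but its $k$ largest entries. Define

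$$\kappa_D(k)=\sqrt{k/\log(eD/k)}\quad(1\le k\le D),\qquad\kappa_D(0)=0.$$

This function increases with $k$ and is at most $\sqrt k$.

**Definition 2. (Branching Error)** *The branching error of a distribution $q$ is*

$$\rho_D(q,\tau)=\min_{0\le k\le D}\big(\mathrm{tail}_k(q)+\tau\,\kappa_D(k)\big).$$

*The accumulated error of a kernel $p$ is*

$$\mathcal B_D(p,\epsilon)=H\epsilon+\max_{\pi,s}\ \mathbb E_{\pi,p}\Big[\sum_{t\ge0}\gamma^t\rho_D(p_{S_tA_t},\tau)\,\Big|\,S_0=s\Big].$$

The minimum balances two costs. The model may resolve the $k$ likeliest successors, which amplifies the tolerance by $\kappa_D(k)$, and it may misplace the rest of the probability.

## 4 Bounding the transition error

We first show that the branching error describes the freedom that the constraints leave in a single transition distribution. Proofs not given in the text are in Appendix A.1.

### 4.1 Random function sets

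A *random sign function* is a uniformly random element of $\{-1,1\}^{\mathcal S}$. Given such functions $\sigma_1,\dots,\sigma_N$, write $\|z\|_\Sigma=\max_i|\sigma_i\cdot z|$. Let $z_K$ denote the restriction of $z$ to $K\subseteq\mathcal S$.

**Proposition 1.** *Let $D\ge1$, $\delta\in(0,1/4]$ and $N=\lceil CD\delta^{-2}\log^2(S/\delta)\rceil$. With probability at least $1-S^{-10}$, $N$ independent random sign functions satisfy*

$$\|z_K\|_1\le\delta\|z\|_1+C\delta^{-1}(1+\kappa_D(k))\|z\|_\Sigma$$

*for all $z\in\mathbb R^{\mathcal S}$ and all $|K|\le k\le D$.*

Fewer than $S$ constraints leave many signed vectors undetected. The difference of two probability vectors is more restricted, since it cannot remove probability that was never there.

**Corollary 1.** *On the event of Proposition 1, let $y,\tilde y$ be nonnegative, and suppose that $z=\tilde y-y$ satisfies $|\sum_xz(x)|\le4\tau$ and $\|z\|_\Sigma\le4\tau$. Then for all $k\le D$,*

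$$\|z\|_1\le4\,\mathrm{tail}_k(y)+C\delta^{-1}(1+\kappa_D(k))\tau.$$

No sparsity is assumed of $\tilde y$, so the corollary applies to every model in an AVE class.

### 4.2 Arbitrary function sets

For a converse, it is not enough to find a wrong distribution at each state. The errors at different states must all be visible to one value function in order to accumulate. We therefore measure them against a common random direction.

**Proposition 2.** *Let $q$ be a distribution, $f_1,\dots,f_D\in[-1,1]^{\mathcal S}$ and $\tau\ge0$. For a random sign function $\sigma$, define*

$$\Gamma=\max\big\{(\tilde q-q)\cdot\sigma:\ \tilde q\text{ a distribution},\ |(\tilde q-q)\cdot f_i|\le\tau\ \ \forall i\big\}.$$

1. *For every $k\ge100D$, we have $\Gamma\ge\mathrm{tail}_k(q)/4$ with probability at least $1-e^{-k/16}$.*
2. *We have $\tau+\mathbb E\Gamma\ge c\,\rho_{100D}(q,\tau)$.*

The functions $f_i$ may be designed with full knowledge of $q$.

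## 5 Bounds on model performance

Combining the two directions gives our main result.

**Theorem 1.** *Let $D\ge1$ and $M\ge1$.*

1. *For every kernel $p$, every $\epsilon\ge0$ and every set $\mathcal V$ of at most $D$ functions bounded by $M$,*
$$\mathcal L(p,\mathcal V,\epsilon)\ge c\,\mathcal B_{100D}(p,\epsilon).$$
2. *Let $\mathcal V=\{0,M\sigma_1,\dots,M\sigma_N\}$, with $N=\lceil CD\log^2(4S)\rceil$ independent random sign functions. With probability at least $1-S^{-10}$, simultaneously for all $p$ and $\epsilon$ with $\mathcal B_D(p,\epsilon)\le c$,*
$$\mathcal L(p,\mathcal V,\epsilon)\le C\,\mathcal B_D(p,\epsilon).$$

*Proof.* For part 1, let the deterministic policy $\pi$ and the state $s_0$ attain the maximum in $\mathcal B_{100D}$. Draw $\sigma$ and set $v=\sigma/2$. At each state $s$, apply Proposition 2 to $p_{s\pi(s)}$, with the functions $\mathcal V/M$ and tolerance $\tau/2$. Let $\Gamma_s$ be the maximum and $\tilde p_{s\pi(s)}$ a maximizer. Define

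$$\Delta(s)=\tfrac12(\epsilon+\gamma\Gamma_s),\qquad r(s,a)=v(s)-\gamma p_{sa}\cdot v-\Delta(s)\mathbf 1\{a=\pi(s)\}.\tag{4}$$

Since $\Delta\ge0$ and $A\ge2$, we have $v_*=v$.

Complete the model by setting $\tilde r=r+\epsilon/2$ on the actions of $\pi$, and $(\tilde r,\tilde p)=(r-\epsilon,p)$ on all other actions. It satisfies Eq. 2. Its optimal value function is also $v$, and $\pi$ is optimal in it, uniquely so when $\epsilon>0$.

By Eq. 1, $v_*-v_\pi=(I-\gamma P_\pi)^{-1}\Delta$. Proposition 2 and $\tau\le\epsilon$ give

$$\mathbb E\Delta(s)\ge c\big(\epsilon+\rho_{100D}(p_{s\pi(s)},\tau)\big).$$

The expected loss at $s_0$ is thus at least $c\mathcal B_{100D}$, and some $\sigma$ attains this loss.

For part 2, Eq. 3 and Corollary 1 with $\delta=1/4$ give

$$\|\tilde p_{sa}-p_{sa}\|_1\le C\big(\tau+\rho_D(p_{sa},\tau)\big)$$

for every model in the class. Hence, for every policy $\pi$,

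$$\big\|(I-\gamma P_\pi)^{-1}(\mathcal T_\pi\tilde v_*-\tilde{\mathcal T}_\pi\tilde v_*)\big\|\le E,\qquad E:=C\mathcal B_D\,(1+\mathrm{sp}(\tilde v_*)).$$

We have $\tilde{\mathcal T}_\pi\tilde v_*\le\tilde v_*$, with equality for $\tilde\pi_*$. Eq. 1 therefore yields

$$\tilde v_*-E\le v_{\tilde\pi_*}\le v_*\le\tilde v_*+E.$$

It follows that the loss is at most $2E$ and that $\mathrm{sp}(\tilde v_*)\le1+2E$. The latter gives $E\le2C\mathcal B_D(1+E)$, so $E\le4C\mathcal B_D$ once $\mathcal B_D$ is small enough. $\square$

Applying part 2 with $100D$ in place of $D$ shows that one random set competes with every set of $D$ functions in every environment where the bound is small. Knowledge of the kernel, for instance of its eigenfunctions, saves at most a factor $O(\log^2S)$ in the number of functions. Substituting particular kernels into Definition 2 gives the following.

**Corollary 2.** *Let $D\ge b$.*

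1. *If every transition has at most $b$ successors, the random set of Theorem 1 has $\mathcal L\le CH(\epsilon+\tau\kappa_D(b))$ whenever $H(\epsilon+\tau\kappa_D(b))\le c$.*
2. *If every transition is uniform on $b$ successors, every set of at most $D$ functions has $\mathcal L\ge cH(\epsilon+\min\{1,\tau\kappa_D(b)\})$. Every set of at most $b/200$ functions has $\mathcal L\ge cH$, even when $\epsilon=0$.*

This gives a precise form to the preference for fewer, more accurate constraints. Below order $b$ functions, no accuracy is enough. Above that level, further functions improve the guarantee only through $\sqrt{\log(eD/b)}$, while the guarantee is linear in the tolerance.

**Remark 2.** A small value of $\mathcal L$ forces accurate transitions. Suppose $0\in\mathcal V$, and take one pair $(s,a)$ of any model in the class. Set $v=\mathrm{sign}(\tilde p_{sa}-p_{sa})/2$. The model overestimates the backup of $v$ by at least $\|\tilde p_{sa}-p_{sa}\|_1/4-\epsilon$. If the overestimate is positive, use it as the only nonzero gap in Eq. 4, and keep the model's errors only at this pair. This gives $\|\tilde p_{sa}-p_{sa}\|_1\le4(\mathcal L+\epsilon)$. Hence such a class contains no model too small to approximate the kernel in total variation.

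## 6 Trade-offs between error tolerance and function set size

So far the agent has planned directly in its model. We now allow a *decoder*, meaning any rule that maps $\mathcal V$ and $\tilde m$ to a policy. We fix the environment, including its reward, and then draw $\mathcal V$ and any randomness of the decoder. The decoder *achieves loss $\eta$* if its policy is $\eta$-optimal for **every** $\tilde m\in\mathcal M(\mathcal V;\epsilon)$.

**Remark 3.** Fixing the reward first does not rescue direct planning. Let all transitions be uniform on $\mathcal S$ and let $1\le|\mathcal V|\le S/200$. Part 1 of Proposition 2, with $\tau=0$ and $k=\lfloor S/2\rfloor$, gives $\Gamma\ge1/8$ with probability at least $1-e^{-k/16}$. Shrink the perturbation so that its gain is exactly $1/8$. The reward in Eq. 4, with $\epsilon=0$, then does not depend on $\mathcal V$. By averaging, for some fixed reward the class contains, with this probability, an exact VE model with an optimal policy that loses at least $H/32$.

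A decoder can do much better. Choose $\theta\in(0,1)$ and $\lambda>0$. Draw independent uniform variables $u_x\in[0,1]$ and set

$$\omega(x)=\frac{\theta}{\max\{u_x,\theta\}},\qquad\mathcal V=\{0,\ M\omega,\ M\omega\sigma_1,\dots,M\omega\sigma_N\},\tag{5}$$

where products are pointwise. These functions force the model to be accurate on a random sample of the successors of each transition. The decoder discards the other successors and increases the weight of the sample:

$$\hat p_{sa}(x)\ \propto\ \psi_x(\tilde p_{sa}(x)),\qquad\psi_x(q)=\frac1\lambda\int_\lambda^{2\lambda}\max\{q,t/\theta\}\,\mathbf 1\{\omega(x)q>t\}\,dt.\tag{6}$$

It then plans in $(\tilde r,\hat p)$. Averaging over the threshold $t$ makes the reweighting stable against any errors that the tolerance permits.

**Theorem 2.** *Let $b\le S$, $\eta\in(0,1/4]$ and $\tau\sqrt b\le\eta$. Write $\ell=\log(SA/\eta)$. There are a decoder and a random set $\mathcal V$, both independent of the environment, with*

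$$|\mathcal V|\le C\big(1+(\tau b)^2\big)(\ell/\eta)^9$$

*and the following property. In each environment with $\mathrm{sp}(v_*)\le1$ and $\mathrm{tail}_b(p_{sa})\le\eta$ for all $(s,a)$, the decoder achieves loss $CH^2(\epsilon+\eta)$ with probability at least $9/10$.*

Every kernel qualifies when $b=S$. Polylogarithmically many exactly matched functions therefore suffice in any environment, for a fixed horizon and target loss. Unlike the classes of Remark 2, these classes always contain small models: by Carathéodory's theorem, some member has at most $|\mathcal V|+1$ successors per transition.

The quadratic exchange rate cannot be improved.

**Theorem 3.** *Let $b$ be sufficiently large and $H\epsilon\le1$. Suppose that*

$$D\le\frac{(H\epsilon)^2(\tau b)^2}{256\log b},\qquad\text{or that}\qquad\tau^2b\ge8\ \text{ and }\ D\le e^{\tau^2b}.$$

*For every random set of at most $D$ functions on $b+2$ states, and every decoder, there is a two-action environment with $\mathrm{sp}(v_*)\le1$ in which the decoder fails to achieve loss $c/\sqrt{\log b}$ with probability at least $2/5$.*

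To compare the theorems, take $\epsilon$ and $\eta$ to be a small multiple of $1/(H^2\sqrt{\log b})$, and vary $\tau$ through $M$. For $\tau\le\eta/\sqrt b$, the number of functions needed is $1+(\tau b)^2$, up to factors polynomial in $H$ and $\ell$. Once $\tau$ exceeds a constant multiple of $b^{-1/2}$, it is at least exponential in $\tau^2b$.

The uneven scales in Eq. 5 are needed. Independent signs, which are nearly optimal for direct planning, realize only part of the benefit of decoding.

**Theorem 4.** *Let $\epsilon=0$, and let $\mathcal V$ consist of $0$ and $D$ independent random sign functions.*

1. *If $\eta\in(0,1)$ and $D\ge C\sqrt S\,H^3\eta^{-1}\log^2(SAH/\eta)$, some decoder achieves loss $\eta$ with probability at least $9/10$ in each environment with $\mathrm{sp}(v_*)\le1$.*
2. *If $S$ is sufficiently large and $1\le D\le c\sqrt{S/\log S}$, every decoder fails to achieve loss $1/20$ with probability at least $2/5$ in some such environment.*

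For unrestricted kernels, exact constraints and a fixed horizon, there are thus three thresholds, up to logarithms. Direct planning needs $S$ functions, decoding independent signs needs $\sqrt S$, and decoding the functions of Eq. 5 needs only polylogarithmically many.

## 7 Related work

Our setting is that of Grimm et al. [2020, 2021, 2022]. Value-aware model learning [Farahmand et al., 2017] studies closely related losses. Proto-value functions [Mahadevan and Maggioni, 2007] and adversarial value functions [Bellemare et al., 2019] choose features whose span approximates value functions. Theorem 1 shows that this criterion is unnecessary when the functions serve only to constrain a probabilistic model. Richens et al. [2025] and Letcher et al. [2026] study when policies or action values for many goals identify a transition kernel. Remark 2 is an elementary statement in the same spirit.

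The upper bound in Theorem 1 builds on compressed sensing. The recovery of sparse vectors from nonnegativity is due to Donoho and Tanner [2005], with robust versions by Kueng and Jung [2018], among others. Proposition 1 is a null space property [Cohen et al., 2009] for entrywise measurement errors, a setting studied by Dirksen et al. [2018]. Its proof uses Maurey's empirical method [Pisier, 1981] and the block argument of Montgomery-Smith [1990]. Hsu et al. [2009] used such measurements to compress prediction targets. Our contribution here is the matching lower bound for every kernel, function set and tolerance, and the resulting characterization of planning loss.

Eqs. 5 and 6 adapt priority and precision sampling [Duffield et al., 2007, Andoni et al., 2011]. It is known that exact linear sketches of polylogarithmic size can sample from a vector [Monemizadeh and Woodruff, 2010], which underlies the case $\tau=0$. Theorems 2 and 3 determine the cost of adversarial error in these measurements. Part 1 of Theorem 4 combines a classical width estimate with a control variate.

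## 8 Conclusion and future work

We characterized the planning loss of order-one AVE models whose functions are chosen without knowledge of the reward. In each finite environment it is governed by the branching errors of the transitions, and random functions nearly minimize it whenever it is small. When the model may be post-processed, accuracy substitutes for the number of functions at a quadratic rate.

Theorem 1 leaves a gap of $O(\log^2S)$ in the number of functions, and the horizon dependence in Section 6 is not sharp. Our lower bounds range over all tabular models, so a restricted architecture may need fewer constraints. We also do not treat higher orders, at which the reward itself generates test functions.

# A Appendix

## A.1 Proofs

**Proof of Proposition 1.** It suffices to treat $1\le|K|=k\le\min\{D,S\}$. Set

$$j=\min\{k,\lceil\tfrac16\log(eD/k)\rceil\},\qquad h=\tfrac{\delta}{12}\sqrt{j/k},\qquad n=\lceil2h^{-2}\log(4N+4)\rceil.$$

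First fix a vector $y$ with $\|y_K\|_1\ge\delta/2$. Split $K$ into $j$ blocks of size at most $2k/j$. On a block $J$, the Paley–Zygmund inequality and symmetry give

$$\sigma\cdot y_J\ge\tfrac12\|y_J\|_2\ge\tfrac13\sqrt{j/k}\,\|y_J\|_1$$

with probability at least $3/32$. The coordinates outside $K$ contribute a nonnegative amount with probability at least $1/2$. By independence,

$$\Pr(\sigma\cdot y\ge2h)\ge\tfrac12e^{-3j}\ge c\sqrt{k/D}.$$

There are at most $(2S)^n$ averages of $n$ signed basis vectors. Our choice of $N$ ensures that

$$cN\sqrt{k/D}\ge2n\log(2S).$$

To see this, use $n=O(k\delta^{-2}\log N)$, $\log D\le\log(D/k)+\log S$ and $\sqrt{Dk}\log(eD/k)=O(D)$.

By a union bound, except with probability $(2S)^{-n}$, every such average with mass at least $\delta/2$ on some $k$ coordinates has $\|y\|_\Sigma\ge2h$. Since $n\ge11$, the failure probabilities sum over $k$ to at most $S^{-10}$.

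Now let $\|z\|_1=1$ and $\|z_K\|_1>\delta$. Sample $n$ signed basis vectors independently with mean $z$, and let $y$ be their average. By Hoeffding's inequality, with positive probability $|f\cdot(y-z)|\le h$ for all $N+1$ functions

$$f\in\{\sigma_1,\dots,\sigma_N,\ \mathrm{sign}(z)\mathbf 1_K\}.$$

Such a $y$ has $\|y_K\|_1\ge\delta/2$, so $\|z\|_\Sigma\ge\|y\|_\Sigma-h\ge h$. Therefore $\|z_K\|_1\le\|z\|_\Sigma/h$. The claim follows from $1/h\le C\delta^{-1}(1+\kappa_D(k))$ and homogeneity. $\square$

**Proof of Corollary 1.** Let $K$ index the $k$ largest entries of $y$. The negative part of $z$ is at most $y$ pointwise, so

$$\|z\|_1=\sum_xz(x)+2\|z^-\|_1\le4\tau+2\|z_K\|_1+2\,\mathrm{tail}_k(y).$$

Apply Proposition 1 and absorb the term $2\delta\|z\|_1\le\|z\|_1/2$. $\square$

**Proof of Proposition 2.** Note that $\Gamma\ge0$. Fix $k\ge1$ with $\mathrm{tail}_k(q)>0$. By continuity there is a $\lambda>0$ such that $w=\min\{q,\lambda\}$ has total mass $W=k\lambda$. At most $k$ entries of $q$ reach $\lambda$, so $W\ge\mathrm{tail}_k(q)$. The distribution $\mu=w/W$ has all entries at most $1/k$. Write $\|\cdot\|_\mu$ for the norm of $L^1(\mu)$.

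Restrict the maximization to $|\tilde q-q|\le w$. Linear programming duality gives

$$\Gamma\ge\min_{\alpha_0,\alpha}\Big(W\Big\|\sigma-\alpha_0-\sum_i\alpha_if_i\Big\|_\mu+\tau\|\alpha\|_1\Big).\tag{7}$$

For a fixed function $g$ we have $\mathbb E\|\sigma-g\|_\mu\ge1$. Since $\sum_x\mu(x)^2\le1/k$, Hoeffding's inequality gives

$$\Pr(\|\sigma-g\|_\mu\le1/2)\le e^{-k/8}.$$

Let $\mathcal G_R$ consist of the functions $g=\alpha_0+\sum_i\alpha_if_i$ with $\|\alpha\|_1\le R$ and $\|g\|_\mu\le2$. Suppose it has a $1/4$-net of size at most $e^{k/16}$. Then, with probability at least $1-e^{-k/16}$, all its members are at distance at least $1/4$ from $\sigma$. Functions of norm greater than $2$ are always this far away. On that event Eq. 7 gives

$$\Gamma\ge\min\{W/4,\ \tau R\},\tag{8}$$

where the second term is omitted if $R=\infty$.

The set $\mathcal G_\infty$ is a ball of radius $2$ in dimension at most $D+1$, so it has a $1/4$-net of size $17^{D+1}$. This is at most $e^{k/16}$ for $k\ge100D$, which proves part 1.

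For part 2, write $D'=100D$ and $\kappa=\kappa_{D'}$. Let $k\le D'$ and $R=c_1\kappa(k)$ for a small constant $c_1$. Assume first that $R\ge1$.

By random sampling, each $\sum_i\alpha_if_i$ with $\|\alpha\|_1\le R$ is within $1/8$ of an average of $n=\lceil64R^2\rceil$ elements of $\{0,\pm Rf_i\}$. There are at most $\binom{2D+n}{n}$ such averages. For each of them, the relevant values of $\alpha_0$ lie in an interval of length at most $5$. Hence $\mathcal G_R$ has a $1/4$-net whose size has logarithm at most

$$3+n\log(3eD'/n).$$

Here $n\le65c_1^2k/\log(eD'/k)$ and $k\ge c_1^{-2}$. The displayed quantity is therefore at most $Cc_1^2\log(1/c_1)\,k$, which is below $k/16$ for small $c_1$. Eq. 8 now yields

$$\tau+\mathbb E\Gamma\ge c\min\{\mathrm{tail}_k(q),\ \tau\kappa(k)\}.\tag{9}$$

This also holds, trivially, when $R<1$ or $\mathrm{tail}_k(q)=0$.

Let $k$ be the largest index in $\{0,\dots,D'\}$ with $\mathrm{tail}_k(q)\ge\tau\kappa(k)$. If $k=D'$, then $\rho_{D'}\le2\,\mathrm{tail}_{D'}(q)$ and part 1 applies. Otherwise

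$$\rho_{D'}\le2\tau\kappa(k+1)\le C\tau(1+\kappa(k)),$$

and Eq. 9 applies. $\square$

**Proof of Theorem 2.** We construct $\hat p$ such that, for every model in the class,

$$|(\hat p_{sa}-p_{sa})\cdot v_*|\le C\eta\qquad\forall s,a.\tag{10}$$

This suffices. The model $(\tilde r,\hat p)$ then backs up $v_*$ with error at most $\xi=\epsilon+C\eta$. By contraction, its optimal action values are within $H\xi$ of the true ones. By Eq. 1, its optimal policies lose at most $2H^2\xi$.

Set

$$n=\big\lceil C_1\big(\ell/\eta^2+\ell^4\tau^2b^2/\eta^6\big)\big\rceil$$

for a large constant $C_1$. If $n>b$, use the sign functions of Theorem 1 with $D=b$ and take $\hat p=\tilde p$. Corollary 1 gives Eq. 10 with $O(n\ell^2)$ functions.

Otherwise, set

$$\lambda=\eta/b,\qquad\theta=n\lambda,\qquad k=\lceil4n\ell\rceil,\qquad\delta=\eta/\ell.$$

Use Eq. 5, with the signs of Proposition 1 for $D=12k$ and this $\delta$. The number of functions is $O(n\ell^5/\eta^2)$, which is within the stated bound. By the choice of $n$,

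$$\tau\le\delta^2\lambda\sqrt{k/C_1}.\tag{11}$$

Fix a pair $(s,a)$. Write $q=p_{sa}$, $\tilde q=\tilde p_{sa}$, $y=\omega q$ and $z=\omega(\tilde q-q)$. Let $\psi(q)$ be the vector with entries $\psi_x(q(x))$.

*Reweighting the true distribution.* For fixed $t$, the integrand in Eq. 6 has expectation $q(x)\mathbf 1\{q(x)>t\}$. Thus

$$\|\mathbb E\psi(q)-q\|_1\le\mathrm{tail}_b(q)+2\lambda b\le3\eta.$$

The integrand is deterministic when $q(x)>t/\theta$, and lies in $[0,2/n]$ otherwise. The entries of $\psi(q)$ are therefore independent, have ranges of length at most $2/n$, and have total variance at most $2/n$. Bernstein's inequality gives

$$|(\psi(q)-q)\cdot f|\le4\eta\qquad\text{for }f=1\text{ and }f=v_*-\min v_*,\tag{12}$$

except with probability $4e^{-cn\eta^2}$.

Next, $\mathbb E\omega(x)=\theta(1+\log(1/\theta))\le2\theta\ell$. The Chernoff bound gives

$$\sum_x\min\{y(x)/\lambda,1\}\le k,\tag{13}$$

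except with probability $e^{-cn\ell}$. With probability at least $9/10$, Eqs. 12 and 13 hold at all pairs and the event of Proposition 1 occurs. This event does not involve the model.

*Reweighting an arbitrary model in the class.* Eq. 13 implies $\mathrm{tail}_k(y)\le\lambda k$. Eq. 3, Corollary 1 and Eq. 11 then give $\|z\|_1\le5\lambda k$.

Let $K$ be the set where $y$ or $y+z$ exceeds $\lambda$. Each of its elements has $y>\lambda/2$ or $|z|>\lambda/2$, so $|K|\le2k+10k$. Proposition 1 and Eq. 11 give

$$\|z_K\|_1\le6\delta\lambda k.$$

As a function of $\omega(x)q$, the map $\psi_x$ vanishes on $[0,\lambda]$ and is $3/\theta$-Lipschitz. Indeed, the moving limit of integration contributes at most $2/\theta$ to its slope, and the integrand contributes at most $1/\omega(x)\le1/\theta$. Hence

$$\|\psi(\tilde q)-\psi(q)\|_1\le\frac3\theta\|z_K\|_1\le\frac{18\delta k}{n}\le90\eta.$$

By Eq. 12, the total mass of $\psi(\tilde q)$ is within $94\eta$ of one. Normalization therefore moves it by at most $94\eta$ in $\ell_1$; if it vanishes, any distribution may be used. Together with Eq. 12, these bounds prove Eq. 10. $\square$

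**Proof of Theorem 3.** The environments have a root, an absorbing state $o$ with reward zero, and $b$ further absorbing states. Rewards at the root are zero. Its safe action leads to $o$.

Let $g$ be a standard Gaussian vector in $\mathbb R^b$, let $\nu=1/(2\sqrt{\log b})$, and let $\phi$ clip to $[-1,1]$. In the environment $m^\pm(g)$, state $x$ has reward $\phi(g_x)/(2H)$. The risky action at the root leads to $x$ with probability

$$\frac{1\pm\nu g_x}{2b},$$

and to $o$ otherwise.

With probability $1-o(1)$ as $b\to\infty$, we have $\nu\|g\|\le1$, so these are valid environments with $\mathrm{sp}(v_*)\le1$. The risky action has value

$$\frac{\gamma}{4b}\sum_x(1\pm\nu g_x)\phi(g_x).$$

We have $\mathbb E\phi(g_x)=0$ and $\mathbb E[g_x\phi(g_x)]>1/2$. With probability $1-o(1)$, this value therefore has sign $\pm$ and magnitude at least $\gamma\nu/8$.

Given $\mathcal V$, let $F$ be the matrix with rows $(v(x)-v(o))/M$ for $v\in\mathcal V$. Its entries lie in $[-2,2]$. Under the first hypothesis on $D$, let $Q$ project onto the right singular vectors of $F$ with singular value above $\tau b/2$. Define

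$$g'=g-2Qg.$$

This is an orthogonal transformation of $g$, so $g'$ is standard Gaussian and independent of $\mathcal V$.

We claim that $m^-(g')$ lies in the AVE class of $m^+(g)$ with probability $1-o(1)$. At the root, their backups differ by the entries of

$$\gamma\nu M\,F(I-Q)g/b.$$

Each entry of $F(I-Q)g$ is Gaussian with standard deviation at most $\tau b/2$. There are at most $D\le b^2$ entries, so with probability $1-o(1)$ all have magnitude at most $\frac32\tau b\sqrt{\log b}$. The backups at the root then differ by at most $\epsilon$.

At the absorbing states only the rewards differ. Since $Q\preceq4F^\top F/(\tau b)^2$, we have $Q_{xx}\le16D/(\tau b)^2$. With probability $1-o(1)$,

$$\|g-g'\|\le\frac{16\sqrt{D\log b}}{\tau b}\le H\epsilon.$$

The rewards then differ by at most $\epsilon$, which proves the claim.

Under the second hypothesis, take $Q=0$. The rewards coincide, and with probability at least $1-1/b$,

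$$\nu\|Fg\|\le2\nu\sqrt{2b\log(2Db)}\le\tau b.$$

The claim holds in this case too.

Given $m^-(g')$, the decoder puts probability at least $1/2$ on one of the two root actions. It therefore loses at least $\gamma\nu/16$ in $m^+(g)$ or in $m^-(g')$, and its input belongs to the AVE classes of both. The pairs $(g,\mathcal V)$ and $(g',\mathcal V)$ have the same law. So the failure probability, averaged over the sign and over $g$, is at least $1/2-o(1)$. Some fixed valid environment has failure probability at least $2/5$. $\square$

**Proof of Theorem 4.** We use two standard facts.

* With probability at least $1-2e^{-cN}$, every vector in the kernel of an $N\times S$ random sign matrix satisfies $\|z\|_2\le C\sqrt{\log S/N}\,\|z\|_1$. This is the Kashin–Garnaev–Gluskin estimate; see Baraniuk et al. [2008].
* If a $D\times m$ matrix $W$ has independent entries, each the difference of two independent signs, and $m\ge CD$, then $WW^\top\succeq mI$ with probability at least $0.99$ [Vershynin, 2018, Theorem 4.6.1].

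*Part 1.* Let

$$\ell=\log(SAH/\eta),\qquad\xi=\frac{\eta}{24H^2},\qquad T=\lceil H\log(4H/\eta)\rceil,\qquad N=\lceil C\ell\sqrt S/\xi\rceil.$$

Form $T+2$ blocks of $N$ functions. Any model in the class reveals $r$ and all the numbers $\sigma_i\cdot p_{sa}$ exactly, and the decoder uses nothing else.

Let $p'_{sa}$ be the distribution of least Euclidean norm that agrees with $p_{sa}$ on the first block. The first fact gives $\|z\|_2\le C\sqrt{\log S/N}$ for $z=p_{sa}-p'_{sa}$.

Given a function $v$ and a fresh block, put $\bar v=v-\min v$ and estimate $p_{sa}\cdot v$ by

$$p'_{sa}\cdot v+\frac1N\sum_i(\sigma_i\cdot z)(\sigma_i\cdot\bar v).$$

This estimate is unbiased. Each summand is subexponential with norm at most $C\|z\|_2\|\bar v\|_2$. By Bernstein's inequality, its error is at most

$$C\ell\sqrt S\,\mathrm{sp}(v)/N\le\xi\,\mathrm{sp}(v),$$

except with probability $1/(20SA(T+1))$.

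Run value iteration from $v_0=0$, using a fresh block at each step. With probability at least $9/10$, the first fact and all these estimates hold. Then $e_t=\mathrm{sp}(v_t-v_*)$ satisfies

$$e_{t+1}\le\gamma e_t+2\xi(1+e_t).$$

By induction, $e_t\le\gamma^t+6H\xi\le2$. Use the last block to act greedily with respect to $v_T$. By Eq. 1, the loss is at most $H(e_T+6\xi)\le\eta$.

*Part 2.* All states other than a root are absorbing, and rewards at the root are zero. There are two sets $X_+$ and $X_-$, each of $\lfloor S/4\rfloor$ states, with values $1/2$ and $-1/2$. The remaining absorbing states have value zero, and we single out $m=\lceil CD\rceil$ disjoint pairs of them.

The safe action leads to a state of value zero. Under hypothesis $\pm$, the risky action spreads probability $1/2$ uniformly over $X_\pm$. It gives the two states of pair $j$ the probabilities

$$\frac{1+\nu g_j}{4m}\quad\text{and}\quad\frac{1-\nu g_j}{4m},$$

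where $g$ is standard Gaussian and $\nu=1/(2\sqrt{\log S})$. This is a valid distribution with probability $1-o(1)$, and its value is $\pm\gamma/4$.

Given $\mathcal V$, the vector of expectations of the $\sigma_i$ under this action is Gaussian. Under either hypothesis its covariance is $(\nu/4m)^2WW^\top$, with $W$ as in the second fact. The squared distance between the two means has expectation at most $CD/S$ over $\mathcal V$. With probability at least $0.98$, the Kullback–Leibler divergence between the two laws is ther…2047 tokens truncated…
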